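\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Near-Optimal Functional Repair Away from the Ends of the Trade-off Costs $\Theta(n)$ Bits of Overhead per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional repair attains points of the storage--bandwidth trade-off that exact repair cannot, but its encodings change over time and have to be described. We determine the order of this overhead. We consider $n$ nodes that must survive an unlimited number of broadcast repair rounds, each repairing $r$ fully or partially failed nodes from any $d$ helpers, with reconstruction from any $k$ nodes. We assume that $r$ is fixed and divides $k$, that a node has a fixed number of separately erasable memory units, and that the operating point lies at least a fixed fraction of $n$ corner points from each end of the trade-off. For every sufficiently small fixed $\epsilon>0$, we show that storing a $1-\epsilon$ fraction of the cut-set bound requires order $n$ bits to describe the encoding of some node, and order $n^2$ bits to describe the system. This holds for nonlinear codes and for all packet sizes. For a suitable packet size, linear codes meet both bounds up to constant factors. In comparison, the coefficient matrix of a node in the usual constructions has order $n^3$ entries. The converse shows that the encodings of a nearly optimal code reveal the order in which the nodes were repaired, so that they act as bounded time-stamps. We also give finite bounds at every interior corner point. One of them shows that, under partial failures, the overhead there grows at least linearly with the number of memory units.
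\end{abstract}

\section{Introduction}

A distributed storage system keeps a file on $n$ nodes so that any $k$ of them can recover it. When nodes lose data, $d$ intact nodes send messages from which the redundancy is restored. Dimakis \emph{et al.} \cite{dimakis} found the optimal trade-off between the storage per node and the traffic per repair. Mital, Kralevska, Ling and G\"und\"uz \cite{mital} extended it to wireless systems in which $r$ nodes each lose part of their contents and the helpers broadcast to all of them. In both cases the trade-off is given by a cut-set bound. It is a polygonal curve running from the minimum-storage (MSR) point to the minimum-bandwidth (MBR) point.

\subsection{Overhead of exact and functional repair}

Under \emph{exact repair} a node always holds the same function of the file. Under \emph{functional repair} this function may change whenever the node is repaired. The interior of the trade-off can be reached only with this freedom \cite{shah,tian433}. Its price is \emph{overhead}: the current coding coefficients have to be recorded and communicated. At a corner point in the middle of the curve, a node in the usual linear constructions holds order $n$ combinations of order $n^2$ file packets, so its coefficient matrix has order $n^3$ entries.

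The problem of reaching the whole trade-off with low overhead is the motivation of \cite{mital}, where a randomized scheme with sparse repair operations is proposed. This raises the question of how low the overhead can be. The known separations between exact and functional repair say that one encoding per node is not enough. They leave open whether a few encodings, or polynomially many, would do. We show that away from the ends of the curve the number needed is exponential in $n$, and that a single exponential suffices to come within any fixed percentage of the cut-set bound.

\subsection{Related work}

Wu \cite{wu} proved that, for single failures, the cut-set bound can be maintained forever over a fixed finite field. The overhead is therefore finite. Gao and Shum \cite{gao1,gao2} recently attained all corner points over a fixed field with helpers that do no coding, when all survivors help or the scheme selects the helpers. Their system state is the list of global encoding vectors. Hollmann and Poh \cite{hollmann} described a linear functional repair code by its admissible collections of subspaces. Ng and Paterson \cite{ng} developed this view geometrically and singled out the number of subspaces used as a parameter. We know of no earlier bound that forces the number of encodings of a node to grow with $n$.

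For exact repair, Shah \emph{et al.} \cite{shah} showed that the interior corner points are unattainable. Tian \cite{tian433} and Sasidharan \emph{et al.} \cite{sasidharan} showed that the gap does not vanish with the packet size. Tian \cite{tian26} has now determined the exact-repair trade-off for $d=k$. All of these are results about zero overhead.

Our converse borrows three ideas. Israeli and Li \cite{israeli} proved by a halving argument that a bounded time-stamp system needs exponentially many labels. To make such an argument tolerate errors we use multiplicative weights \cite{freund}. To extract time-stamps from a nonlinear code we use a conditional copy of the file. This device is due to Zhang and Yeung \cite{zhang}, and was applied to exact repair in \cite{tian26}. Our construction places short codes on the blocks of a design, as in layered codes \cite{layered} and in \cite{ernvall}. It precodes with a linearized polynomial as in \cite{mital}, and uses sparse parity checks in the manner of expander codes \cite{sipser}.

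\subsection{Our contributions}

Throughout, $r$ divides $k$ and a code must survive every finite sequence of repairs.
\begin{enumerate}
\item Fix $r$ and the fraction of a node that survives a failure, and take an operating point at least $\eta n$ nodes, that is, $\eta n/r$ corner points, from each end of the curve. We prove that every code within a small constant fraction of the cut-set bound needs order $n$ bits of overhead at some node and order $n^2$ bits in total.
\item At the same points, for every fixed $\epsilon>0$ and every fixed number of memory units per node, we show that linear codes with $O(n)$ bits of overhead per node reach a $1-\epsilon$ fraction of the cut-set bound. The helpers are arbitrary, and the packet size is chosen by the construction.
\item We give finite bounds at every interior corner point. For example, for single complete failures, an optimal code whose nodes store $S$ times what a helper sends has a node with at least $(2^S-1)/S$ encodings.
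\item For partial failures, we prove that the overhead of a code close enough to an interior corner point grows at least linearly with the number of memory units.
\end{enumerate}

Section \ref{sec:model} defines the model and Section \ref{sec:bounds} states the theorems. Section \ref{sec:code} gives the construction. Sections \ref{sec:disc} and \ref{sec:conc} contain discussion and conclusions. The converse proofs are in the Appendix.

\section{System Model}\label{sec:model}

We use the repair model of \cite{mital}. The file $F$ is uniform on a finite set and has entropy $M$ bits. Each of the $n$ nodes has $\xi$ memory units, each holding at most $\alpha/\xi$ bits. In a repair round, $r$ faulty nodes each retain an arbitrary set of $\rho\xi$ units, where $0\le\rho<1$ and $\rho\xi$ is an integer. Each node of an arbitrary set of $d$ other nodes broadcasts at most $\beta$ bits computed from its contents. Each faulty node computes its new contents from the broadcasts and its retained units. All other nodes keep their contents. Here $k\le d\le n-r$, and $\kappa=k/r$ is an integer. The model of \cite{dimakis} is the case $r=\xi=1$, $\rho=0$.

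A \emph{history} is a finite sequence of rounds. A \emph{code} specifies the initial contents and all repair operations, so that after every history any $k$ nodes determine $F$. The repair and decoding maps may be nonlinear and may depend on the entire history.

\subsection{Cut-set bound}

The cut-set bound of \cite{mital} is $M\le C$, where
\begin{equation}\label{eq:C}
C=\sum_{i=0}^{\kappa-1}\min\{r\alpha,\ r\rho\alpha+(d-ri)\beta\}
 =k\alpha-r\beta\sum_{i=0}^{\kappa-1}(i-u)^+,
\qquad u=\frac dr-\frac{(1-\rho)\alpha}{\beta}.
\end{equation}
The number $u$ locates the operating point. The corner points are $u=0,1,\ldots,\kappa-1$, from the MBR point to the MSR point. The \emph{interior corner points} are those with $1\le u\le\kappa-2$. A point, not necessarily a corner, is \emph{$\eta$-interior} if
\[
\eta n\le ru\le k-\eta n .
\]

\subsection{Overhead}

After any history, the contents of a node are a function of $F$. We call this function the node's \emph{encoding}. The $n$-tuple of encodings is the \emph{state}.

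\begin{definition}
Let $\Phi_i$ be the set of encodings of node $i$, and let $\mathcal S$ be the set of states, over all histories. The \emph{node overhead} is $h=\max_i\log_2|\Phi_i|$. The \emph{system overhead} is $h_{\rm sys}=\log_2|\mathcal S|$.
\end{definition}

Up to rounding, $h$ is the length of the shortest fixed-length header that identifies what a node stores. Likewise $h_{\rm sys}$ is the length of the shortest record that identifies the state, wherever that record is kept. Clearly $h_{\rm sys}\le nh$, and exact repair is the case $h=0$. Our lower bounds remain valid if encodings that differ only by a relabeling of their values, such as a change of basis, are counted once.

\section{Overhead Needed to Approach the Trade-off}\label{sec:bounds}

Consider first an optimal linear code with $n=4$, $k=d=3$, $r=1$ and $\rho=0$, in which a node stores two packets, a helper sends one, and the file has five. Leave nodes 1 and 2 alone, repair node 3, and then repair node 4. It turns out that the packet sent by node 1 to node $t\in\{3,4\}$ is the one that node 1 has in common with the pair of nodes $\{2,t\}$. Given the packet sent to node 4, nodes 3 and 4 are dependent. Given the packet sent to node 3, they are independent. The encodings therefore reveal which repair came last. Our lower bounds rest on a form of this observation that survives a loss of a constant fraction of the file size.

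\begin{theorem}\label{thm:main}
Fix $r$, $\xi$, $\rho$, $\eta>0$ and $0<\epsilon<1$. There are constants $c$ and $n_0$ such that the following hold for all $n\ge n_0$, all admissible $k$ and $d$, and every ratio $\alpha/\beta$ that gives an $\eta$-interior point.
\begin{enumerate}
\item[(a)] If $\epsilon\le(1-\rho)\eta^2/2000$, then every code with $M\ge(1-\epsilon)C$ satisfies
\[
h\ge\frac{\eta n}{400r^2},\qquad h_{\rm sys}\ge\frac{\eta^2n^2}{400r^2}.
\]
\item[(b)] For a suitable $\beta$, there is a linear code with $M\ge(1-\epsilon)C$, $h\le cn$ and $h_{\rm sys}\le cn^2$.
\end{enumerate}
\end{theorem}

Part (b) is proved in Section \ref{sec:code}. Part (a) follows from the next bound.

\begin{theorem}\label{thm:robust}
Let $j=\lceil u\rceil$ and $\ell=\lfloor\min\{j/8,(\kappa-j)/16\}\rfloor$. If $\ell\ge1$ and $C-M\le(r\ell^2/7-k)\beta$, then
\[
rh\ge\frac{\ell}{23}-\log_2(d+1),\qquad
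h_{\rm sys}\ge16\ell\Big(\frac{\ell}{23}-\log_2(d+1)\Big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:robust}, which also derives Theorem \ref{thm:main}(a).
\end{proof}

Close to a corner point the constants are much better, and no assumption on the size of the system is needed.

\begin{theorem}\label{thm:corner}
At an interior corner point let $\mu=\lfloor d/r\rfloor-u$. If $C-M<r\beta/8$, then
\[
2^{rh}\ge\frac{2^\mu-1}{\mu},\qquad
|\mathcal S|\ge\prod_{i=1}^{\mu}\frac{2^i-1}{i}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:corner}.
\end{proof}

For $r=1$ and $\rho=0$ we have $\mu=\alpha/\beta$. For instance, an optimal code with $k=d=40$ and $\alpha=30\beta$ has a node with more than $3\cdot10^7$ encodings, whatever its alphabet.

The bounds so far do not depend on $\xi$. The last one does.

\begin{theorem}\label{thm:units}
Let $\rho>0$. At an interior corner point let $\tau=\lceil(2/\rho)\ln(6\alpha/\beta)\rceil$. If $C-M<r\beta/(20+12\tau)$, then
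\[
h\ge\frac{\rho\beta}{34r\alpha}\,\xi .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:units}.
\end{proof}

\section{Code Construction}\label{sec:code}

We now prove Theorem \ref{thm:main}(b). Every node takes part in $O(n)$ functional repair codes of constant length, each of which has constant overhead. The difficulty is that an arbitrary helper set may leave some of these short codes with too few helpers. Their data are recovered from a small store of parities that never changes.

Put $\xi_0=\rho\xi$, $\xi_1=\xi-\xi_0$, $\nu=d/n$ and $\sigma=r(1-\rho)\alpha/(n\beta)$. At an $\eta$-interior point, $\eta\le\sigma\le\nu-\eta$ and $k\ge2\eta n$. We choose a small constant $\delta\le\eta/4$, then a large constant $m\ge4/\delta$, and then let $n$ be large. In this section the constants in $O(\cdot)$ depend only on $r$, $\xi$ and $\eta$.

\subsection{Component codes}

We use two published results.

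\begin{proposition}[Wu \cite{wu}]\label{prop:wu}
Let $1\le a_0\le d_0<m$ and $B_0=\sum_{i=0}^{d_0-1}\min\{a_0,d_0-i\}$. Over every finite field larger than a bound depending only on $m$, there is a linear code that stores $B_0$ symbols on $m$ nodes, with $a_0$ symbols per node, as follows. A failed node is functionally repaired with one symbol from each of any $d_0$ other nodes. After any number of repairs, any $d_0$ nodes determine the $B_0$ symbols.
\end{proposition}

In every state of this code, any $z\le d_0$ nodes have rank at least
\begin{equation}\label{eq:inner}
\sum_{i=0}^{z-1}\min\{a_0,d_0-i\}.
\end{equation}
To see this, repair $d_0-z$ further nodes in turn, each time including the $z$ nodes and the earlier newcomers among the helpers. A newcomer with $i$ such helpers raises the rank by at most $\min\{a_0,d_0-i\}$, and the final rank is $B_0$.

We take $a_0=\lfloor\sigma m\rfloor$ and $d_0=\lfloor(\nu-4\delta)m\rfloor$ and call the result the \emph{inner code}. Its field is $\mathbb F_q$, where $q\ge\xi$ is a power of two depending only on $m$ and $\xi$.

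\begin{proposition}[Rashmi, Shah and Kumar \cite{rashmi}]\label{prop:pm}
For $d<n$ and every field with more than $n$ elements, there is a linear code that stores $d(d+1)/2$ symbols on $n$ nodes, with $d$ symbols per node. Any $d$ nodes determine the data. Any node is repaired exactly with one symbol from each of any $d$ other nodes.
\end{proposition}

\subsection{Blocks and cells}

Let $p$ be the largest prime not exceeding $n/m$, and call $mp$ of the nodes \emph{active}. By the prime number theorem, $p\ge m$ and $n-mp+1\le\delta n$ for large $n$. Put $\Lambda=m^6p$, so that $m^5n/2\le\Lambda\le m^5n$.

\begin{lemma}\label{lem:design}
For large $m$ and $n$ there is a list of $m^6p^2$ \emph{blocks}, each a set of $m$ active nodes, with the following properties.
\begin{enumerate}
\item[\textbf{B1:}] Every active node lies in $\Lambda$ blocks. Two nodes lie together in at most $m^6$ blocks.
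\item[\textbf{B2:}] For every active node $v$ and every node set $\mathcal X$, all but at most $n$ of the blocks through $v$ contain at least $(|\mathcal X|/n-3\delta)m$ nodes of $\mathcal X\setminus\{v\}$.
\item[\textbf{B3:}] For every active node $v$, the blocks through $v$ have four partitions into \emph{cells} of size $m^2$ such that every nonempty set of at most $n$ of these blocks meets some cell in exactly one block.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the $p^2$ lines $\{(i,x+iy):0\le i<m\}$, $x,y\in\mathbb F_p$, in $\{0,\ldots,m-1\}\times\mathbb F_p$. Each point lies on $p$ lines, and two points lie on at most one. Take $m^6$ copies of this system, and identify the points of each copy with the active nodes by an independent uniform bijection. This gives B1.

Fix $v$ and $\mathcal X$, and index the blocks through $v$ by copy and slope. The density of $\mathcal X$ among the other active nodes is at least $|\mathcal X|/n-\delta$. A block that violates the count in B2 has at most $(|\mathcal X|/n-2\delta)(m-1)$ nodes of $\mathcal X\setminus\{v\}$. Within one copy, the union of $t$ specified blocks through $v$, with $v$ removed, is a uniform set of $t(m-1)$ other active nodes. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, all $t$ violate the count with probability at most $e^{-2\delta^2t(m-1)}$. The copies are independent, so B2 fails with probability at most
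\[
n2^n\binom{\Lambda}{n}e^{-2\delta^2(m-1)n}\le n\big(2em^5e^{-2\delta^2(m-1)}\big)^n<1 .
\]

For B3, fix $v$ and choose the four partitions independently and uniformly. If a set of $z\le n$ blocks meets no cell of a partition exactly once, then it lies within $\lfloor z/2\rfloor$ cells. This has probability at most
\[
\Big(\frac{2e\Lambda}{m^2z}\Big)^{z/2}\Big(\frac{m^2z}{2\Lambda}\Big)^{z}
=\Big(\frac{em^2z}{2\Lambda}\Big)^{z/2}.
\]
Hence B3 fails at $v$ with probability at most
\[
\sum_{z=1}^n\Big(\frac{e\Lambda}{z}\Big)^z\Big(\frac{em^2z}{2\Lambda}\Big)^{2z}\le\sum_{z\ge1}(11/m)^z<1.
\]
The partitions can be chosen separately for each $v$.
\end{proof}

\subsection{Storage scheme}

A packet is an element of $\mathbb F_{q^\lambda}$, where $\lambda\ge\xi m^8p^2$ is a multiple of $\xi nd(d+1)$. The file consists of $B$ packets $f_0,\ldots,f_{B-1}$, with $B$ given in \eqref{eq:B} below. It defines the linearized polynomial $f(x)=\sum_if_ix^{q^i}$. An $\mathbb F_q$-linear combination of values of $f$ is the value of $f$ at the same combination of the points. Values at $B$ points that are independent over $\mathbb F_q$ determine $f$, since a nonzero polynomial of this form has at most $q^{B-1}$ roots.

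Each block is assigned $\xi_1B_0$ \emph{shared} packets, and $\xi_0a_0$ \emph{private} packets for each of its members. This is at most $\xi m^2$ packets per block. All these packets, over all blocks, are values of $f$ at independent points.

\subsubsection{Inner codes}
The shared packets of a block are stored on its members by $\xi_1$ copies of the inner code, which always use identical coefficients. A member thus has an $a_0\times\xi_1$ array $\mathbf R$ of inner-code packets. Let $\mathbf U$ be the $a_0\times\xi_0$ array of its private packets. The member stores
\[
[\,\mathbf U\ \ \mathbf R\,]\,\mathbf V=\mathbf U\mathbf V_0+\mathbf R\mathbf V_1 ,
\]
with column $i$ in memory unit $i$. Here $\mathbf V$ is an invertible $\xi\times\xi$ Vandermonde matrix over $\mathbb F_q$, $\mathbf V_0$ consists of its first $\xi_0$ rows, and $\mathbf V_1$ consists of the rest. Any $\xi_0$ columns of $\mathbf V_0$ are independent. These arrays occupy $\xi a_0\Lambda\le\xi\sigma m^6n$ packets per node.

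\subsubsection{Parity store}
For each active node $v$ and each of its $4\Lambda/m^2$ cells, add the vectors of shared packets of the blocks in the cell. These \emph{parities of $v$} amount to at most $4\xi\Lambda$ packets. Store them on all $n$ nodes with the code of Proposition \ref{prop:pm} over $\mathbb F_{q^n}$, separately for each $v$, and spread each node's share evenly over its units. The choice of $\lambda$ allows the packets to be subdivided as required. Since $d\ge2\eta n$, the share of a node is $O(m^5)$ packets for each $v$, and $O(m^5n)$ packets in total.

We set, in packets,
\begin{equation}\label{eq:budget}
\beta=(1+\delta)r\xi_1m^6,\qquad \alpha=(1+\delta)\xi\sigma m^6n .
\end{equation}
This gives the prescribed ratio $\alpha/\beta$. For large $m$ the storage constraint is met.

\subsection{Repair scheme}

Let $\mathcal H$ be the helper set. The $r$ faulty nodes are treated in turn. A faulty node $v$ first repairs its share of the parity store exactly, which costs each helper $O(m^5)$ packets. If $v$ is active, it continues as follows.

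\subsubsection{Choosing what to read}
For a node set $\mathcal X$, let $\mathcal E(\mathcal X)$ be the set of blocks through $v$ with fewer than $d_0$ nodes in $\mathcal H\setminus\mathcal X$. Let $\mathcal N(\mathcal X)$ be the union of the cells of $v$ that meet $\mathcal E(\mathcal X)$. Let $\Psi(\mathcal X)$ be the set of nodes that lie in more than $m^4$ blocks of $\mathcal N(\mathcal X)$.

If $|\mathcal X|\le\delta n$, then B2 applied to $\mathcal H\setminus\mathcal X$ gives $|\mathcal E(\mathcal X)|\le n$. Hence $|\mathcal N(\mathcal X)|\le4m^2n$ and $|\Psi(\mathcal X)|\le4n/m\le\delta n$. The map $\Psi$ is monotone. Iterating it from the empty set therefore gives a set $\mathcal X=\Psi(\mathcal X)$ of size at most $\delta n$. Write $\mathcal E$ and $\mathcal N$ for the corresponding sets of blocks.

\subsubsection{Blocks outside $\mathcal E$}
Each such block has $d_0$ helpers. They carry out an inner repair, which gives $v$ a new array $\mathbf R$. By B1 this costs each helper at most $\xi_1m^6$ packets.

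\subsubsection{Blocks in $\mathcal E$}
Every helper sends its share of the parities of $v$, and $v$ decodes these parities. For every block in $\mathcal N\setminus\mathcal E$, some $d_0$ of its members in $\mathcal H\setminus\mathcal X$ send their whole arrays $\mathbf R$, and $v$ decodes the shared packets of the block. A helper outside $\mathcal X$ does this for at most $m^4$ blocks. The two steps thus cost each helper $O(m^5)$ packets.

By B3, some cell contains exactly one block of $\mathcal E$, unless $\mathcal E$ is empty. The parity of that cell reveals the shared packets of that block. Applying B3 repeatedly to the remaining blocks, $v$ learns the shared packets of every block in $\mathcal E$. In each of them, it computes the array $\mathbf R$ that an inner repair from the first $d_0$ other members would have produced. Every inner code thus remains in a legitimate state.

\subsubsection{Private packets}
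Let $E$ be the set of retained units, and let a superscript $E$ select these columns. In each of its blocks, $v$ still holds $\mathbf U\mathbf V_0^E+\mathbf R_{\rm old}\mathbf V_1^E$. From this it computes
\[
\mathbf U_{\rm new}=\mathbf U+\mathbf R_{\rm old}\mathbf V_1^E(\mathbf V_0^E)^{-1},
\]
and it stores $[\,\mathbf U_{\rm new}\ \ \mathbf R_{\rm new}\,]\mathbf V$. At all times, therefore, $\mathbf U$ equals the member's original private packets plus combinations of the shared packets of the same block. If $\rho=0$, the array $\mathbf U$ is empty.

In the whole round a helper sends at most $r\xi_1m^6+O(m^5)$ packets. This is at most $\beta$ for large $m$.

\subsection{Reconstruction and overhead}

Consider any $k$ nodes, and let $z=\lfloor(k/n-4\delta)m\rfloor\le d_0$. By B2, each active node lies in at most $n$ blocks that contain fewer than $z$ of them. There are therefore at most $np$ such blocks. In every other block, the arrays $\mathbf R$ of $z$ of the nodes have rank at least $\xi_1$ times \eqref{eq:inner}, and their arrays $\mathbf U$ add $z\xi_0a_0$ to the rank. Different blocks use independent points. The $k$ nodes thus determine the file if we take
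\begin{equation}\label{eq:B}
B=(m^6p^2-np)\Big(z\xi_0a_0+\xi_1\sum_{i=0}^{z-1}\min\{a_0,d_0-i\}\Big).
\end{equation}
Define
\[
\phi=\xi_0\sigma\frac kn+\xi_1\int_0^{k/n}\min\{\sigma,\nu-y\}\,dy\ \ge\ \eta^2 .
\]
Comparing the sum in \eqref{eq:B} with this integral gives $B\ge m^6n^2(\phi-O(\delta))$. By \eqref{eq:C} and \eqref{eq:budget}, the cut-set bound in packets is
\[
C=(1+\delta)m^6\Big(\xi_0\sigma kn+\xi_1r\sum_{i=0}^{\kappa-1}\min\{\sigma n,d-ri\}\Big)
=(1+\delta)m^6n^2\big(\phi+O(1/n)\big).
\]
Hence $B\ge(1-\epsilon)C$ when $\delta$ is small enough.

A node's share of the parity store is a fixed function of the file. Its contents in one block are specified by a matrix over $\mathbb F_q$ with $\xi a_0$ rows and at most $\xi m^2$ columns. Therefore
\[
h\le\Lambda\,\xi^2m^3\log_2q\le(\xi^2m^8\log_2q)\,n .
\]
Since $h_{\rm sys}\le nh$, this proves Theorem \ref{thm:main}(b). \hfill$\square$

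\section{Results and Discussion}\label{sec:disc}

\subsection{Comparison with exact repair}

At an interior corner point $\mu\ge2$, so Theorem \ref{thm:corner} gives $C-M\ge r\beta/8$ for exact repair. For single complete failures a non-vanishing gap was known \cite{tian433,sasidharan}. Theorem \ref{thm:corner} shows that such a gap persists until the nodes have exponentially many encodings in $\mu$. Theorem \ref{thm:main}(a) shows that at $\eta$-interior points every family of codes with $h=o(n)$ loses a constant fraction of the file size. A central record of the state does not remove the cost, since it needs order $n^2$ bits.

\subsection{Packet size and erasure granularity}

For fixed $n$ and $\xi$, the overhead of our codes can be amortized by applying the same coefficients to many stripes of data. Theorem \ref{thm:units} shows that such amortization is impossible near an interior corner point if the size of an erasable unit stays bounded while the nodes grow. In that case $\xi$ is proportional to $\alpha$, and so is the lower bound on $h$.

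\subsection{Limitations}

The constants in the two parts of Theorem \ref{thm:main} are far apart. The blocks in Lemma \ref{lem:design} are chosen at random, once, and the construction uses long packets. It establishes the order of the overhead and is not tuned for short systems. The proofs of Theorems \ref{thm:robust} and \ref{thm:corner} use arbitrarily long histories, so they do not apply to codes designed for a limited number of repairs.

\section{Conclusions}\label{sec:conc}

At $\eta$-interior points, with $r$, $\rho$ and $\xi$ fixed, coming within a small fixed fraction of the cut-set bound costs $\Theta(n)$ bits of overhead per node and $\Theta(n^2)$ bits in total. The cost arises because a nearly optimal code cannot avoid recording the order of its repairs. Two questions remain open. We do not know whether $O(n)$ bits per node suffice to attain the cut-set bound with no loss at all. We also do not know whether codes with $o(n)$ bits per node are asymptotically any better than exact-repair codes.

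\appendices

\section{The Encodings Reveal the Order of Repair}\label{app:order}

Fix $d+r$ nodes, and form $g=\lfloor d/r\rfloor+1$ disjoint \emph{groups} of $r$ nodes among them. Then $\kappa+1\le g\le d+1$. We use only rounds in which one group is faulty and the other $d$ of the fixed nodes help. Every history considered below begins by repairing each group once. A group is \emph{older} than another if its last repair came earlier. A set of groups is older than another set if this holds for all pairs of their members.

Put $A=r\alpha$, $b=r\beta$, $j=\lceil u\rceil$ and
\[
\Gamma=\sum_{i=0}^{\kappa-1}\big(A-(i-j)^+b\big)-M .
\]
By \eqref{eq:C}, $\Gamma=C-M$ at a corner point, and $\Gamma\le C-M+k\beta$ in general.

Let $W_t$ be the current contents of group $t$. Let $Y_t$ be the input to its last repair, consisting of the retained units and all broadcasts. If $s$ is older than $t$, let $S_{st}$ be the part of $Y_t$ broadcast by $s$. Then $W_t$ is a function of $Y_t$, and $S_{st}$ is a function of $W_s$. Also $H(W_t)\le A$ and $H(S_{st})\le b$. Sets as subscripts denote tuples. Since $r\rho\alpha+d\beta=A+ub$, counting the remaining bits of $Y_t$ gives
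\begin{equation}\label{eq:input}
H(Y_t\mid S_{Ut})\le A-(|U|-j)b
\end{equation}
for every set $U$ older than $t$.

\begin{lemma}\label{lem:cut}
Let $U$ be older than $T$. With sums over $|U|\le i<|U|+|T|$,
\begin{equation}\label{eq:upper}
H(Y_T\mid W_U)\le H(Y_T\mid S_{UT})\le|T|A-b\sum_i(i-j).
\end{equation}
If $|U|+|T|\le\kappa$, then
\begin{equation}\label{eq:lower}
H(W_T\mid W_U)\ge|T|A-b\sum_i(i-j)^+-\Gamma .
\end{equation}
If moreover $|U|\ge j$, and $E$ is older than $T$ and disjoint from $U$, then
\begin{equation}\label{eq:fresh}
H(S_{ET}\mid W_U)\ge|E||T|b-\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:upper}, apply the chain rule in order of repair and use \eqref{eq:input}. The input of an older member of $T$ determines its messages to the newer ones.

For \eqref{eq:lower}, repair $\kappa-|U|-|T|$ further groups in turn. Together with $U$ and $T$ they determine $F$. Order these $\kappa$ groups by age. By \eqref{eq:input}, a group with $i$ predecessors has entropy at most $A-(i-j)^+b$ given them. Subtracting these bounds for the groups outside $T$ from $M$ gives \eqref{eq:lower}.

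Finally, $H(W_T\mid W_U)\le H(S_{ET}\mid W_U)+H(Y_T\mid S_{U\cup E,T})$. Applying \eqref{eq:lower} to the left side and \eqref{eq:upper} to the last term gives \eqref{eq:fresh}.
\end{proof}

Let $1\le N\le j$, and take disjoint sets of groups $O,J,K$ with $|O|=j-N$ and $|J|=|K|=N$. We call their union the \emph{base}. Put $P=O\cup J$ and $Q=O\cup K$, so that $|P|=|Q|=j$.

Let $F'$ be a conditionally independent copy of $F$ given $W_P$. For a function $X$ of $F$, write $X'$ for the same function of $F'$. We use three properties of the copy:
\begin{itemize}
\item $F'$ has the same distribution as $F$;
\item $X'=X$ if $X$ is a function of $W_P$;
\item $H(X_1\mid X_2,F')=H(X_1\mid X_2,W_P)$ for all functions $X_1,X_2$ of $F$.
\end{itemize}

Suppose the base is older than $t$. Since $Y_t$ determines $W_t$, \eqref{eq:input} gives
\begin{equation}\label{eq:recQ}
H(Y_t\mid W_t,W_Q)\le A-H(W_t\mid W_Q),
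\end{equation}
and in the same way $H(Y_t\mid W_t,S_{Pt})\le A-H(W_t\mid W_P)$. Now $S_{Jt}=S'_{Jt}$, and $W'_Q$ contains $W_O$. Hence
\begin{align}
H(Y_t\mid W_t,W'_t,W'_Q)&\le H(S'_{Jt}\mid W'_t,W'_Q)+H(Y_t\mid W_t,S_{Pt})\nonumber\\
&\le2A-H(W_t\mid W_Q)-H(W_t\mid W_P).\label{eq:rec}
\end{align}

The two sums in the next lemma differ in whether the copy of the newer group or of the older group is given.

\begin{lemma}\label{lem:order}
Let the base be older than $D$, and let $D$ be older than $G$, where $|D|+|G|\le\min\{N+1,\kappa-j\}$. Let $\ell$ divide $|G|$. For $s\in D$, let $D_s$ be the set of members of $D$ older than $s$, and put $Z_s=(W'_Q,W_{D_s},W'_{D_s})$. Then, with sums over $s\in D$ and $t\in G$,
\begin{align}
\sum_{s,t}\min\{b,\,I(W_s;W_t\mid Z_s,W'_t)\}
&\ge\Big(|D||G|-\binom{|D|}2-|G|(\ell-1)\Big)b-\Big(2+\frac{2|G|}{\ell}\Big)\Gamma,\label{eq:fwd}\\
\sum_{s,t}I(W_s;W_t\mid Z_s,W'_s)&\le4\Gamma.\label{eq:bwd}
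\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:fwd}.} Each summand is at least
\begin{equation}\label{eq:split}
I(S_{st};W_t\mid Z_s,W'_t)\ge H(S_{st}\mid W_P,W_{D_s})-H(S_{st}\mid Z_s,W_t,W'_t),
\end{equation}
where in the first term we conditioned on all of $F'$. The first terms sum to at least
\begin{align*}
\sum_sH(S_{sG}\mid W_P,W_{D_s})
&\ge\sum_s\big[H(S_{sG}\mid W_P)-I(W_s;W_{D_s}\mid W_P)\big]\\
&\ge H(S_{DG}\mid W_P)-\big[|D|A-H(W_D\mid W_P)\big]\\
&\ge|D||G|b-\binom{|D|}2b-2\Gamma,
\end{align*}
by \eqref{eq:fresh} and \eqref{eq:lower}.

For the second terms, note that $Z_s$ determines $S_{D_st}$. For fixed $t$, the chain rule shows that their sum over $s$ is at most $H(S_{Dt}\mid W_t,W'_t,W'_Q)$. This is at most the right side of \eqref{eq:rec}. Split $G$ into sets $T$ of size $\ell$. For each of them \eqref{eq:lower} gives
\[
\sum_{t\in T}\big(A-H(W_t\mid W_P)\big)\le\binom\ell2b+\Gamma,
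\]
and the same holds with $Q$ in place of $P$. The second terms in \eqref{eq:split} therefore sum to at most $|G|(\ell-1)b+2|G|\Gamma/\ell$. This proves \eqref{eq:fwd}.

\emph{Proof of \eqref{eq:bwd}.} Put $X=W'_{Q\cup D}$. For fixed $t$, the chain rule gives
\[
\sum_sI(W_s;W_t\mid Z_s,W'_s)\le I(W_D,W'_D;W_t\mid W'_Q)\le A-H(W_t\mid W_D,X).
\]
It is therefore enough to prove $H(W_G\mid W_D,X)\ge|G|A-4\Gamma$. We have
\begin{equation}\label{eq:three}
H(W_G\mid W_D,X)=H(S_{JG},W_{D\cup G}\mid X)-H(W_D\mid X)-H(S_{JG}\mid W_{D\cup G},X).
\end{equation}
Write $w=|D|+|G|$. We bound the three terms in turn.

Since $S_{JG}=S'_{JG}$, \eqref{eq:fresh} and \eqref{eq:lower} give
\begin{align*}
H(S_{JG},W_{D\cup G}\mid X)&\ge H(S_{JG}\mid W_{Q\cup D})+H(W_{D\cup G}\mid W_P)\\
&\ge N|G|b+wA-\binom w2b-2\Gamma .
\end{align*}

Next, $H(S_{JD}\mid X)=H(S_{JD}\mid W_{Q\cup D})\le H(Y_D\mid W_Q)-H(W_D\mid W_Q)\le\Gamma$, by \eqref{eq:upper} and \eqref{eq:lower}. Since $X$ contains $W_O$, \eqref{eq:upper} gives
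\[
H(W_D\mid X)\le H(S_{JD}\mid X)+H(Y_D\mid S_{PD})\le\Gamma+|D|A-\binom{|D|}2b .
\]

Finally apply \eqref{eq:upper} and \eqref{eq:lower} with $U=O\cup D$ and $T=G$. Since $w\le N+1$, the sum in \eqref{eq:lower} vanishes. Thus
\begin{align*}
H(S_{JG}\mid W_{D\cup G},X)&\le H(Y_G\mid W_{O\cup D})-H(W_G\mid W_{O\cup D})\\
&\le N|G|b-\binom w2b+\binom{|D|}2b+\Gamma .
\end{align*}

Substituting these bounds in \eqref{eq:three} gives $|G|A-4\Gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:robust} and Theorem \ref{thm:main}(a)}\label{app:robust}

We may assume that the code has finitely many states. A \emph{label} is a group together with an encoding of each of its nodes. We identify a label $v$ with the corresponding function of $F$. There are at most $g2^{rh}$ labels. A repair \emph{issues} the new label of the repaired group. To \emph{freeze} a group is to exclude it from all later failures.

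Given a history and a set of frozen groups, a label is \emph{available} if some continuation of the history issues it. Continuing the history, or freezing more groups, cannot enlarge the set of available labels.

The hypothesis gives $\Gamma\le\ell^2b/7$. Put $N=8\ell$. After an arbitrary history, freeze an arbitrary base of $j+8\ell$ groups. At least $8\ell$ groups remain. The base fixes the copy $F'$ for the rest of the argument. Let $V_0$ be the set of available labels. We claim that
\begin{equation}\label{eq:claim}
\ln|V_0|\ge\ell/32 .
\end{equation}

We freeze $4\ell$ further groups, one at a time. Suppose that groups with labels $v_1,\ldots,v_{s-1}$ have been frozen, and let $V_{s-1}$ be the set of labels now available. Put $Z_s=(W'_Q,v_1,v'_1,\ldots,v_{s-1},v'_{s-1})$. For labels $v$ and $x$ define
\[
a_s(v,x)=\frac1b\Big(\min\{b,I(v;x\mid Z_s,x')\}-\min\{b,I(v;x\mid Z_s,v')\}\Big).
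\]
This is defined whether or not $v$ and $x$ ever occur in the same state. We have $|a_s|\le1$ and $a_s(v,x)=-a_s(x,v)$. Give each $x\in V_{s-1}$ the weight
\[
\omega_{s-1}(x)=\exp\Big(\frac18\sum_{i<s}a_i(v_i,x)\Big).
\]
By antisymmetry, $\sum_{v,x\in V_{s-1}}\omega_{s-1}(v)\omega_{s-1}(x)a_s(v,x)=0$. Some $v_s\in V_{s-1}$ therefore satisfies
\[
\sum_{x\in V_{s-1}}\omega_{s-1}(x)a_s(v_s,x)\le0.
\]
Continue the history until $v_s$ is issued, and freeze its group.

For $|a|\le1$, convexity gives $e^{a/8}\le\cosh(1/8)+a\sinh(1/8)$. Also $\cosh(1/8)\le e^{1/128}$ and $V_s\subseteq V_{s-1}$. Each step thus multiplies the total weight of the available labels by at most $e^{1/128}$. Hence every $x\in V_{4\ell}$ satisfies
\begin{equation}\label{eq:regret}
\frac18\sum_{s=1}^{4\ell}a_s(v_s,x)\le\ln|V_0|+\frac{\ell}{32}.
\end{equation}

Let $D$ be the set of these $4\ell$ groups. Now repair $4\ell$ distinct unfrozen groups in turn, and call their set $G$. Their labels $x_t$, $t\in G$, belong to $V_{4\ell}$. Lemma \ref{lem:order} applies and gives
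\[
\sum_{t\in G}\sum_{s=1}^{4\ell}a_s(v_s,x_t)\ge4\ell^2-14\Gamma/b\ge2\ell^2 .
\]
For some $t$ the inner sum is at least $\ell/2$. Then \eqref{eq:regret} gives \eqref{eq:claim}.

Since $|V_0|\le g2^{rh}$ and $(\log_2e)/32>1/23$, the bound on $h$ follows.

For the bound on $h_{\rm sys}$, note that any set of at most $16\ell\le j+8\ell$ frozen groups can be extended to a base. By \eqref{eq:claim}, after any history with such a frozen set, some unfrozen group has at least $e^{\ell/32}/g$ available labels. For each of these labels, continue until it is issued and freeze the group. Repeating this $16\ell$ times gives a tree of histories. Two different leaves have different states, because they disagree on the group frozen where their branches separate. Thus $|\mathcal S|\ge(e^{\ell/32}/g)^{16\ell}$, which proves Theorem \ref{thm:robust}.

At an $\eta$-interior point, $\ell\ge\eta n/(16r)-2$ and $C\le k\alpha\le n^2\beta/(r(1-\rho))$. Under the hypothesis of Theorem \ref{thm:main}(a), for large $n$,
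\[
C-M\le\frac{\eta^2n^2\beta}{2000r}\le\Big(\frac{r\ell^2}{7}-k\Big)\beta,
\]
because $7\cdot16^2<2000$. Theorem \ref{thm:robust} applies. Since $16\cdot23<400$, it gives both bounds of Theorem \ref{thm:main}(a) for large $n$. \hfill$\square$

\section{Proof of Theorem \ref{thm:corner}}\label{app:corner}

Here $j=u$ and $\Gamma<b/8$. Again we may assume that there are finitely many states. Take $N=1$ and freeze a base, which leaves $g-j-1=\mu$ groups. For labels $v$ and $x$, write $v\prec x$ if
\[
I(v;x\mid W'_Q,x')>I(v;x\mid W'_Q,v').
\]
This relation is asymmetric. Suppose that, after the base is frozen, $v$ is issued and then $x$ is issued while $v$ is still stored. Lemma \ref{lem:order} with $|D|=|G|=\ell=1$ shows that the left side is at least $b-4\Gamma$ and the right side is at most $4\Gamma$. Hence $v\prec x$.

We now use the halving argument of \cite{israeli}. We claim that whenever the base is frozen and $i$ groups are unfrozen, the set $V$ of available labels has at least $2^i-1$ elements. This is clear for $i=0$. For $i\ge1$, the set $V$ is nonempty. By asymmetry, some $v\in V$ satisfies $v\prec x$ for at most $(|V|-1)/2$ labels $x\in V$. Continue until $v$ is issued, and freeze its group. Every label $x$ that is still available lies in $V$ and satisfies $v\prec x$. By induction $(|V|-1)/2\ge2^{i-1}-1$, which proves the claim.

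Taking $i=\mu$ gives $\mu2^{rh}\ge2^\mu-1$. With $i$ unfrozen groups, one of them has at least $(2^i-1)/i$ available labels. The tree argument of Appendix \ref{app:robust} then gives the bound on $|\mathcal S|$. \hfill$\square$

\section{Proof of Theorem \ref{thm:units}}\label{app:units}

Take $N=1$, freeze a base, and put $Z=W'_Q$. Repair a group $t$ and then another group $s$, and let $W_t$ and $W_s$ be their contents. By \eqref{eq:bwd},
\begin{equation}\label{eq:old}
I(W_s;W_t\mid Z,W'_t)\le4\Gamma .
\end{equation}
Now let $t$ fail again, with all its nodes retaining the same set $E$ of $\rho\xi$ units. There is a family $\mathcal F$, containing at least a fraction $2^{-rh}$ of all such sets, for which the new contents are the same function $\widehat W$ of $F$. By \eqref{eq:fwd},
\begin{equation}\label{eq:new}
I(W_s;\widehat W\mid Z,\widehat W')\ge b-4\Gamma .
\end{equation}

Put $\delta=b/(6A)=\beta/(6\alpha)$, and suppose that $2^{-rh}>e^{-\rho\delta\xi/8}$. Consider any set of more than $\delta\xi$ units. By the Chernoff bound for sampling without replacement \cite{hoeffding}, a uniform $E$ covers less than a fraction $\rho/2$ of it with probability at most $e^{-\rho\delta\xi/8}$. Some member of $\mathcal F$ therefore covers at least that fraction. Choosing greedily, at most $\tau$ members of $\mathcal F$ cover all but at most $\delta\xi$ units.

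For each $E\in\mathcal F$, the input $Y^E$ of the last repair contains the units of $W_t$ indexed by $E$. By \eqref{eq:recQ}, \eqref{eq:rec} and \eqref{eq:lower},
\[
H(Y^E\mid\widehat W,W_Q)\le\Gamma,\qquad H(Y^E\mid\widehat W,\widehat W',Z)\le2\Gamma .
\]
Put $\theta=2\tau\Gamma+\delta A$. Summing over the chosen sets $E$ and adding the uncovered units gives
\[
H(W'_t\mid\widehat W',Z)\le\theta,\qquad H(W_t\mid\widehat W,\widehat W',Z)\le\theta .
\]
By \eqref{eq:lower}, we have $H(W'_t\mid Z)\ge A-\Gamma$ and $H(W_t\mid\widehat W',Z)\ge H(W_t\mid W_P)\ge A-\Gamma$. Since $H(\widehat W)\le A$, the chain rule gives the reverse bounds
\[
H(\widehat W'\mid W'_t,Z)\le\theta+\Gamma,\qquad H(\widehat W\mid W_t,\widehat W',Z)\le\theta+\Gamma .
\]
Using three of these four bounds in turn,
\begin{align*}
I(W_s;\widehat W\mid Z,\widehat W')&\le I(W_s;W_t\mid Z,\widehat W')+\theta+\Gamma\\
&\le I(W_s;W_t\mid Z,\widehat W',W'_t)+2\theta+\Gamma\\
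&\le I(W_s;W_t\mid Z,W'_t)+3\theta+2\Gamma .
\end{align*}
With \eqref{eq:old} and \eqref{eq:new}, this yields $b\le(10+6\tau)\Gamma+b/2$, contrary to the hypothesis. Therefore $rh\ln2\ge\rho\delta\xi/8$. Since $48\ln2<34$, the theorem follows. \hfill$\square$

\end{document}
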